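\documentclass{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm,thmtools,thm-restate,paralist,hyperref}

\declaretheorem[numberwithin=section]{proposition}
\declaretheorem[sibling=proposition]{lemma}
\declaretheorem[sibling=proposition]{corollary}
\declaretheorem[sibling=proposition,style=definition]{definition}
\declaretheorem[style=definition]{example}

\newcommand{\xa}{\mathtt{A}}
\newcommand{\xb}{\mathtt{B}}
\newcommand{\xu}{\mathtt{U}}
\newcommand{\xz}{\mathtt{Z}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathsf{Dist}}
\newcommand{\enum}{\mathsf{Enum}}
\newcommand{\sk}{\mathsf{Sk}}
\newcommand{\test}{\mathsf{Test}}
\newcommand{\ineq}{\mathrel{\#}}

\begin{document}

\title{Polynomial-Length Completeness for Restricted Epistemic Reasoning,\\ with the Optimal Exponent in the Number of Belief Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
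\maketitle

\begin{abstract}
This paper strengthens the completeness theorem of Hunter, Polberg and Thimm for the constraints of epistemic graphs with beliefs in $\{0,1/N,\ldots,1\}$. Their proof yields derivations that are exponentially long in the number $n$ of arguments. We keep their calculus, in which a propositional inference is a single step, and, as their proof requires, we allow its rules to be applied inside formulae. We show that every valid entailment of length $L$ has a derivation with $O(N^2n^2L\log^4(2Nn))$ lines. If the atoms have boundedly many summands, the number of symbols is also polynomial in $N$ and $L$. The exponent of $N$ in the number of lines is optimal: there are sets of linear constraints of total length $O(\log^2N)$ that are unsatisfiable over these values and need $\Omega(N^2)$ lines to refute. This remains true if all purely arithmetical truths, and all valid formulae with a bounded number of terms, are added as axioms.
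\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

People who are asked how much they believe an argument usually answer on a scale with finitely many points. The epistemic graphs of Hunter, Polberg and Thimm \cite{HPT} describe how such beliefs depend on each other by means of constraints, which are Boolean combinations of linear inequalities between probabilities. The central result on reasoning in that work is a calculus that is sound and complete for a finite scale. It can be used to show that a constraint is redundant, or that a model of an agent is inconsistent.

Completeness guarantees that a derivation exists, but the derivation may be far too long to write down. Our aim is to find out how long it has to be. We work in the following setting.

\begin{description}
\item[Belief values] Probabilities lie in $\Pi_N=\{0,1/N,\ldots,1\}$. These are exactly the value sets of \cite{HPT} that admit a probability distribution.

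\item[Derivations] As in \cite{HPT}, any propositional consequence may be drawn in one step. We therefore measure what reasoning about probabilities costs on top of classical logic. We read the remaining rules as axioms, so that they can be applied inside formulae. Example~\ref{ex:literal} shows that completeness fails without such a reading.
\end{description}

\subsection*{Requirements}

We look for a completeness theorem with three properties.

\begin{description}
\item[Keeping the calculus] Derivations should use the existing language and rules, and no new arguments.

\item[Scaling with the graph] Their length should be polynomial in the length of the constraints, whatever the structure of the graph.

\item[Scaling with the value set] Their length should be polynomial in $N$, with the least possible exponent.
\end{description}

\begin{example}
The proof in \cite{HPT} rewrites a formula as a disjunction of descriptions of all its satisfying distributions. Each description lists the probabilities of all $2^n$ sets of arguments, and a valid formula has $\binom{2^n+N-1}{N}$ disjuncts. For thirty arguments and an eleven-point scale, this is more than $10^{83}$.
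\end{example}

\subsection*{State of the Art}

Fagin, Halpern and Megiddo \cite{FHM} axiomatized linear inequalities between real-valued probabilities, and Ibeling, Icard, Mierzewski and Moss\'e \cite{IIMM} gave a finite axiomatization for sums of probabilities. Complete systems for a fixed finite range of values go back to Fattorosi-Barnaba and Amati \cite{FA}; see also \cite{ORM}. These results establish that derivations exist, typically by expanding probabilities over all possible worlds. We are not aware of a published polynomial bound on derivations for a finite range, or of a published lower bound in terms of the size of the range.

It is also known that satisfiability in such logics is in NP \cite{FHM}. In our setting this is immediate, since a distribution is a list of $N$ worlds. However, the resulting propositional encoding has variables that describe the members of the list. These are not atoms of the epistemic language, and the calculus has no rule for introducing them. Small models therefore do not by themselves give short derivations.

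\subsection*{Our Proposal}

We replace the enumeration of worlds by a small family of terms obtained from a Reed--Solomon code. A few instances of additivity then force the values of these terms to come from a single distribution. For entailments of length $L$ on $n$ arguments, we prove:
\begin{inparaenum}[\itshape 1\upshape)]
\item completeness with $O(N^2n^2L\log^4(2Nn))$ lines, and with polynomially many symbols when atoms have boundedly many summands (Proposition~\ref{prop:main});
\item a lower bound of $\Omega(\min\{N^2n/\log(Nn),\,2^{\gamma n}\})$ lines, for a constant $\gamma>0$ and explicit formulae with $O(n)$ arguments and length $O(n^2)$ (Proposition~\ref{prop:lower}); and
\item a lower bound of $\Omega(N^2)$ lines for refuting sets of atoms of total length $O(\log^2N)$ (Proposition~\ref{prop:linear}).
\end{inparaenum}
Thus $N^2L^{O(1)}$ lines always suffice, while $N^{2-\varepsilon}L^{O(1)}$ lines do not.

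\subsection*{Outline of the Paper}

Section~\ref{sec:prelim} fixes the language and the calculus. Section~\ref{sec:upper} constructs short derivations, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:related} describes the origins of our methods, and Section~\ref{sec:discussion} discusses the results. Proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

The language and the rules below are those of \cite{HPT}. Logarithms are binary, and all implied constants are absolute.

\subsection{Restricted Language}

We assume a finite nonempty set of arguments, the nodes of a graph. The arcs play no part in entailment. A \textbf{world} is a set of arguments, $W$ is the set of worlds, and an \textbf{event} is a subset of $W$.

A restricted value set in \cite{HPT} is a finite set of rationals in $[0,1]$ that is closed under those sums and differences that stay in $[0,1]$. It admits a distribution iff it contains $1$, and is then called reasonable. A reasonable set consists of the multiples of its least positive element, so it equals $\Pi_N$ for some $N\geq1$.

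\begin{definition}
A \textbf{term} $\alpha$ is a propositional formula over the arguments, and $[\alpha]$ is the event on which it is true. An \textbf{atom} has the form $f\ineq x$, where $f$ is $p(\alpha_1)\pm\cdots\pm p(\alpha_k)$, $\#\in\{=,\neq,<,\leq,>,\geq\}$ and $x\in\Pi_N$. We call the $p(\alpha_i)$ its \textbf{summands}. A \textbf{formula} is built from atoms by the Boolean connectives.
\end{definition}

The length of an expression is its number of symbols, where an argument or a value counts as one symbol. Integer coefficients abbreviate repeated summands.

Let $\dist_N$ be the set of probability distributions on $W$ with values in $\Pi_N$. Such a distribution $P$ gives a truth value to each formula, by reading $p(\alpha)$ as $P([\alpha])$. We write $\Phi\models_N\psi$ if every $P\in\dist_N$ that satisfies $\Phi$ satisfies $\psi$. Validity and satisfiability always refer to $\dist_N$.

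For a multiset $\nu$ of worlds, $\nu|_E$ is the part of $\nu$ that lies in the event $E$, and $\nu(E)$ is the size of that part. The members of $\dist_N$ are the functions $E\mapsto\nu(E)/N$ with $|\nu|=N$.

\subsection{Consequence Relation}

We use $\vdash$ for propositional consequence, both between terms and between formulae. In the second case, distinct atoms are treated as independent variables. For an atom with summands $p(\alpha_1),\ldots,p(\alpha_k)$, let $\enum(f\ineq x)$ be the disjunction of the formulae $\bigwedge_i p(\alpha_i)=v_i$ over all $(v_1,\ldots,v_k)\in\Pi_N^k$ that satisfy the comparison. An empty disjunction is $\bot$.

\begin{definition}
\label{def:calculus}
The \textbf{axioms} are the following formulae.
\begin{itemize}
\item[(B)] $p(\alpha)\geq0$, \ $p(\alpha)\leq1$, \ $p(\top)=1$ \ and \ $p(\bot)=0$.
\item[(PR)] $p(\alpha\lor\beta)-p(\alpha)-p(\beta)+p(\alpha\land\beta)=0$.
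\item[(S)] Let $f'$ arise from $f$ by replacing one summand $p(\alpha)$ with $p(\alpha')$, where $\alpha\vdash\alpha'$. If that summand has a positive sign, we have $(f\ineq x)\to(f'\ineq x)$ for $\#\in\{>,\geq\}$, and the converse for $\#\in\{<,\leq\}$. For a negative sign, the implications are reversed.
\item[(E)] $(f\ineq x)\leftrightarrow\enum(f\ineq x)$.
\item[(E$'$)] $(f\ineq x)\leftrightarrow\neg\enum(f\mathrel{\overline{\#}}x)$, where $\#\in\{<,\leq,>,\geq\}$ and $\overline{\#}$ is the complementary relation.
\end{itemize}
A \textbf{derivation} of $\psi$ from $\Phi$ is a sequence of formulae, called \textbf{lines}, that ends in $\psi$. Each line is an axiom, a member of $\Phi$, or a propositional consequence of earlier lines. The \textbf{size} of a derivation is the total length of its lines.
\end{definition}

These are the basic, probabilistic, subject, enumeration and propositional rules of \cite{HPT}. All the axioms are valid, so the calculus is sound. In \cite{HPT} the subject and enumeration rules are printed as implications between statements of derivability, but the completeness proof also uses them to replace atoms within compound formulae. Definition~\ref{def:calculus} makes this use explicit. It cannot be dispensed with.

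\begin{example}
\label{ex:literal}
Let $N=2$ and $\Phi=\emptyset$, and suppose the rules apply only to whole derived formulae. Take the truth assignment of a distribution in which $\xa$ has probability $0$, and change the single atom $p(\xa)>1/2$ to true. Every conclusion of a non-propositional rule is a valid atom or a valid combination of equality atoms, and so remains true. Hence all derivable formulae are true under this assignment. The valid formula $p(\xa)>1/2\to p(\xa)=1$ is false under it.
\end{example}

\subsection{Auxiliary Results}

We use three published results. A \textbf{linear circuit} over a field is a straight-line program whose gates add two values or multiply a value by a constant.

\begin{itemize}
\item[(F1)] Every symmetric Boolean function of $m$ variables has a propositional formula of length $(m+1)^{O(1)}$; see \cite{Wegener}.

\item[(F2)] For a prime $q$, the discrete Fourier transform of length $q-1$ over $\Fq$ has a linear circuit with $O(q\log^2q)$ gates. Indeed, the identity $ij=\binom{i+j}2-\binom i2-\binom j2$ reduces it to multiplication by a fixed polynomial \cite{Bluestein}, and polynomials of degree $O(q)$ can be multiplied by a bilinear algorithm with $O(q\log q\log\log q)$ operations \cite{CK}.

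\item[(F3)] There are $\delta\in(0,1]$ and $n_0$ such that the following holds for $n=4\ell-1\geq n_0$. For $j\in\{0,1\}$, let $\Pr_j$ be the uniform distribution on pairs of $\ell$-element subsets of $\{1,\ldots,n\}$ that have exactly $j$ common elements. Then any two families $\mathcal A,\mathcal B$ of subsets satisfy
\[
\Pr\nolimits_0(\mathcal A\times\mathcal B)\leq2\Pr\nolimits_1(\mathcal A\times\mathcal B)+2^{-\delta n}.
\]
This is Razborov's corruption lemma \cite{Razborov}, in the form of \cite[Lemma~4 of the arXiv version]{BFPS} with $\epsilon=1/2$.
\end{itemize}
We enlarge $n_0$, if necessary, so that $n_0\geq7$ and $\delta n_0\geq4$.

\section{Reasoning with Few Axioms}
\label{sec:upper}

In this section the arguments are $\xa_1,\ldots,\xa_n$, where $n\geq1$. We identify a world $w$ with its vector $(w_1,\ldots,w_n)\in\{0,1\}^n$ and write $A_j$ for $[\xa_j]$. We first study the combinatorial content of a derivation and return to the calculus in Section~\ref{sec:completeness}.

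\subsection{Splits}

The enumeration axioms give each term a value, and each instance of (PR) relates a few of these values. The question is how many such relations are needed before the values must come from a distribution.

\begin{definition}
A \textbf{count} is any function $\mu$ from events to $\{0,\ldots,N\}$ with $\mu(\emptyset)=0$ and $\mu(W)=N$. A \textbf{split} is a pair $(E,F)$ of disjoint events. A count \textbf{respects} a set $\mathcal S$ of splits if $\mu(E\cup F)=\mu(E)+\mu(F)$ for all $(E,F)\in\mathcal S$.

We say that $\mathcal S$ \textbf{certifies} a set $T$ of terms if, for every count $\mu$ that respects $\mathcal S$, there is a multiset $\nu$ of $N$ worlds with $\mu([\alpha])=\nu([\alpha])$ for all $\alpha\in T$. The \textbf{width} of $\mathcal S$ is the least $l$ such that each event in its splits is defined by a term of length at most $l$.
\end{definition}

\begin{example}
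Let $N=2$ and $n=3$. There is a count with $\mu(A_i)=1$ and $\mu(A_i\cap A_j)=0$ for $i\neq j$ that is additive on each algebra generated by two arguments. No multiset of two worlds has these values. Hence the splits within those algebras do not certify the terms $\xa_i$ and $\xa_i\land\xa_j$.
\end{example}

A single split involves only three events. Nevertheless, splits can enforce many long linear congruences at little more than the cost of evaluating them.

\begin{restatable}{lemma}{lemcircuit}
\label{lem:circuit}
Let $q$ be a prime, and let $E_1,\ldots,E_m$ be events defined by terms of length at most $l$. For every linear circuit over $\Fq$ with $m$ inputs and $s$ gates, there is a set of $O(s\log^2q)$ splits, of width $l(mq)^{O(1)}$, such that every count $\mu$ respecting it has the following property. If the circuit computes the form $\sum_ia_iz_i$, and if $\sum_ia_i\one_{E_i}=\one_D$ as functions from $W$ to $\Fq$, then
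\[
\textstyle\sum_ia_i\mu(E_i)\equiv\mu(D)\pmod q.
\]
\end{restatable}

\subsection{Sketches}

By Bertrand's postulate, we can fix a prime $q$ with $Nn+2\leq q\leq2Nn+2$. For a world $w$ and $0\leq i\leq n$, put
\[
w^{(i)}(X)=\sum_{j=1}^iw_jX^{j-1}\in\Fq[X],
\qquad
C^i_{x,c}=\{w\in W\mid w^{(i)}(x)=c\}\quad(x\in\Fq^*,\ c\in\Fq).
\]
For fixed $i$ and $x$, the \textbf{cells} $C^i_{x,c}$ partition $W$. We identify $w$ with the polynomial $w^{(n)}$. Given a count $\mu$ and an event $E$, we write
\[
M_{E,i}(x,c)=\mu(E\cap C^i_{x,c}).
\]

\begin{definition}
The \textbf{sketch} of a multiset $\nu$ of polynomials is the array $\sk(\nu)$ whose entry at $(x,c)\in\Fq^*\times\Fq$ is the number of $u\in\nu$ with $u(x)=c$. An array $M:\Fq^*\times\Fq\to\mathbb N$ is \textbf{regular with total} $m$ if:
\begin{itemize}
\item $\sum_cM(x,c)=m$ for all $x\in\Fq^*$, and
\item for each $1\leq h\leq N$, there is $s_h\in\Fq[X]$ of degree at most $h(n-1)$ such that $s_h(x)=\sum_cM(x,c)\,c^h$ for all $x\in\Fq^*$.
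\end{itemize}
\end{definition}

The polynomials $s_h$ are unique, because $N(n-1)<q-1$. Regularity is a linear condition that can be checked by fast Fourier transforms. It can therefore be enforced by nearly as few splits as the array has entries.

\begin{restatable}{lemma}{lemtest}
\label{lem:test}
Let $E$ be defined by a term of length $l$, and let $0\leq i\leq n$. There is a set $\test(E,i)$ of $O(q^2\log^4q)$ splits, of width $lq^{O(1)}$, such that for every count $\mu$ respecting it:
\begin{enumerate}
\item $M_{E,i}$ is regular with total $\mu(E)$;
\item if $i=n$, the coefficient of $X^{j-1}$ in $s_1$ is $\mu(E\cap A_j)\bmod q$, for $1\leq j\leq n$.
\end{enumerate}
\end{restatable}

The next lemma is the key step. A regular array that lies below a sketch must itself be a sketch.

\begin{restatable}{lemma}{lemfactor}
\label{lem:factor}
Consider multisets of at most $N$ polynomials over $\Fq$, each of degree at most $n-1$.
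\begin{enumerate}
\item Such a multiset is determined by its sketch.
\item If $\nu$ is such a multiset and $M$ is a regular array with $M\leq\sk(\nu)$ entrywise, then $M=\sk(\nu')$ for a sub-multiset $\nu'$ of $\nu$.
\end{enumerate}
\end{restatable}

We can now reconstruct a multiset of worlds from a count, one argument at a time. At each stage, Lemma~\ref{lem:factor} says which of the $N$ partial worlds contain the next argument. The splits needed for this do not depend on the count.

\begin{restatable}{proposition}{propcertify}
\label{prop:certify}
Every set of terms of total length at most $L$, where $L\geq n$, is certified by a set of $O(N^2n^2L\log^4(2Nn))$ splits of width $L(2Nn)^{O(1)}$.
\end{restatable}

\subsection{Completeness}
\label{sec:completeness}

Each split costs only a bounded number of axioms.

\begin{restatable}{lemma}{lemaxioms}
\label{lem:axioms}
Let $\Gamma$ be a set of atoms of total length at most $L$, each with at most $k$ summands. Let $\mathcal S$ have width $l$ and certify the terms in $\Gamma$. There is a set $\Lambda$ of $O(|\mathcal S|+L)$ axioms such that a truth assignment to $\Gamma$ extends to a propositional model of $\Lambda$ iff it is induced by some $P\in\dist_N$. The total length of $\Lambda$ is
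\[
O\big((|\mathcal S|+L)(l+L)(N+1)^4+L(N+1)^k\big).
\]
\end{restatable}

This gives our main result.

\begin{restatable}{proposition}{propmain}
\label{prop:main}
Let $N\geq1$. Let $\Phi\cup\{\psi\}$ be a finite set of formulae of total length $L$, with at most $k$ summands in each atom and at most $n$ arguments, where $1\leq n\leq L$. Then $\Phi\models_N\psi$ iff $\psi$ has a derivation from $\Phi$ with
\[
O\big(N^2n^2L\log^4(2Nn)\big)\ \text{ lines and size }\ (2NL)^{O(1)}+O\big(L(N+1)^k\big).
\]
The derivation uses one propositional inference. Its axioms can be chosen to depend only on $N$ and on the atoms of $\Phi\cup\{\psi\}$.
\end{restatable}

The exponential dependence of the size on $k$ is caused by the form of the enumeration axioms, and it cannot be removed.

\begin{example}
For even $k$, consider the valid atom $p(\xa)-p(\xa)+\cdots+p(\xa)-p(\xa)=0$ with $k$ summands. The only axiom in which it occurs is its own instance of (E). If we take the truth assignment of a distribution and make this atom false, all other axioms stay true. Every derivation of the atom from $\emptyset$ therefore contains that instance, which has at least $(N+1)^{k/2}$ disjuncts.
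\end{example}

\section{Limits of Local Reasoning}
\label{sec:lower}

We now show that the factor $N^2$ is necessary. The argument uses only one property of the axioms, namely that each of them depends on the meaning of few terms.

\subsection{Local Formulae}

\begin{definition}
A \textbf{valuation} is an arbitrary function $v$ from terms to $\Pi_N$. It gives truth values to formulae by reading $p(\alpha)$ as $v(\alpha)$. A formula is \textbf{$r$-local} if there is a set of at most $r$ terms such that the formula is true under every valuation that agrees on this set with some $P\in\dist_N$.
\end{definition}

\begin{example}
\label{ex:local}
The axioms (E) and (E$'$) are $0$-local, as is every formula that holds by the arithmetic of $\Pi_N$ alone. The axioms (S) are $2$-local, as witnessed by $\alpha$ and $\alpha'$. Every valid formula with at most $r$ distinct terms is $r$-local. In particular, all axioms of Definition~\ref{def:calculus} are $4$-local.
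\end{example}

If $\psi$ is derived from $\Phi$ using the set $\Lambda$ of axioms, then $\Phi\cup\Lambda\vdash\psi$. It is therefore enough to bound the number of local formulae in such a set. From now on, the graph contains $\xa_1,\ldots,\xa_n$ and any finite number of further arguments, which we call \textbf{auxiliary}. With $\delta$ and $n_0$ as in (F3), put
\[
\gamma=2^{-16}\delta,\qquad
K(N,n)=\gamma\cdot\min\Big\{\frac{N^2n}{\log(Nn)},\ 2^{\gamma n}\Big\}.
\]
A small set of local formulae always permits some mutually exclusive arguments to have total belief greater than one.

\begin{restatable}{lemma}{lemfool}
\label{lem:fool}
Let $N\geq12$, $n\geq n_0$ and $n\equiv3\pmod4$. Let $\Lambda$ be a set of at most $2^{-r}K(N,n)$ formulae, each $r$-local. There are a set $a\subseteq\{1,\ldots,n\}$ and values $y_i\in\Pi_N\cap[0,2/3]$, for $i\in a$, such that $\sum_{i\in a}y_i=1+1/N$ and the following holds. Every assignment of values in $\Pi_N\cap[0,2/3]$ to the auxiliary arguments extends to a valuation $v$ that satisfies $\Lambda$ and has
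\[
v(\xa_i)=y_i\quad(i\in a),\qquad v(\xa_i\land\xa_j)=0\quad(i,j\in a,\ i\neq j).
\]
\end{restatable}

\subsection{Hard Constraints}

We use auxiliary arguments $\xb_i$ to select the set $a$. Let $\psi_n$ be the formula
\[
\Big(\bigwedge_i p(\xa_i)-p(\xb_i)\geq0\ \land\
\bigwedge_{i<j}\big(p(\xb_i)=0\lor p(\xb_j)=0\lor p(\xa_i\land\xa_j)=0\big)\Big)
\ \to\ \sum_ip(\xb_i)\leq1.
\]
It has $2n$ arguments and length $O(n^2)$, and it does not depend on $N$.

\begin{restatable}{proposition}{proplower}
\label{prop:lower}
Let $N\geq12$, $n\geq n_0$ and $n\equiv3\pmod4$. The formula $\psi_n$ is valid, and every set $\Lambda$ of $r$-local formulae with $\Lambda\vdash\psi_n$ has more than $2^{-r}K(N,n)$ members. In particular, every derivation of $\psi_n$ from $\emptyset$ has more than $K(N,n)/16$ lines.
\end{restatable}

Algorithms for epistemic graphs often confine themselves to conjunctions of linear constraints \cite{HPP,Potyka}. Over $\Pi_N$ this does not avoid the quadratic bound, because a discrete scale can itself express a choice. Let $e$ be the integer for which $d=2^e/N$ lies in $(1/4,1/2]$. Let $\Theta_{N,n}$ consist of the following atoms, for all $i\neq j$ in $\{1,\ldots,n\}$ and $0\leq s<e$:
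\begin{gather*}
p(\xz_{i,0})\leq1/N,\qquad p(\xz_{i,s+1})-2p(\xz_{i,s})=0,\qquad p(\xz_{i,e})+p(\xu_i)=d,\\
p(\xa_i)-p(\xb_i)\geq0,\qquad4p(\xz_{i,e})-p(\xb_i)\geq0,\\
4p(\xu_i)+4p(\xu_j)-p(\xa_i\land\xa_j)\geq0,\qquad p(\xb_1)+\cdots+p(\xb_n)>1.
\end{gather*}

\begin{restatable}{proposition}{proplinear}
\label{prop:linear}
For every $N\geq12$ there is $n=O(\log N)$ such that $\Theta_{N,n}$ has total length $O(\log^2N)$, is unsatisfiable over $\Pi_N$, and has the following property. Every set $\Lambda$ of $r$-local formulae with $\Theta_{N,n}\cup\Lambda\vdash\bot$ has more than $2^{-r-1}\gamma N^2$ members.
\end{restatable}

Together, the upper and lower bounds determine the exponent of $N$.

\begin{restatable}{corollary}{corexponent}
\label{cor:exponent}
Under the assumptions of Proposition~\ref{prop:main}, every valid entailment has a derivation with $O(n^6L\min\{N^2,2^n\})$ lines. There are no $\varepsilon>0$ and polynomial $g$ such that $N^{2-\varepsilon}g(L)$ lines always suffice, even for deriving $\bot$ from sets of atoms.
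\end{restatable}

\section{Related Work}
\label{sec:related}

\subsection{Probability Logics}

Proposition~\ref{prop:main} implies the completeness theorem of \cite{HPT} for reasonable value sets. That paper also reduces restricted reasoning to propositional logic, using one variable for each member of $\dist_N$. In our reduction the formulae are left unchanged, and the background theory consists of polynomially many axioms. The calculi of \cite{FHM,IIMM} concern real-valued probabilities, to which our upper bound does not apply. The method of counting only the non-classical axioms in a proof, while treating propositional reasoning as free, was used by Hrube\v{s} \cite{Hrubes} for modal logics.

\subsection{Codes and Sketches}

Our cells are those of the superimposed codes of Kautz and Singleton \cite{KS}. Recovering a small set from its power sums is a familiar technique; see \cite{EG}. Recovering several polynomials from their unordered values, by factoring a bivariate polynomial, goes back to Ar, Lipton, Rubinfeld and Sudan \cite{ALRS}. These methods are designed to find objects that are present in the data. We use them to show that a multiset of worlds must exist, starting from values that are only known to respect certain splits.

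\subsection{Disjointness and Cover-Free Families}

The inequalities behind $\psi_n$ are those that Fiorini, Massar, Pokutta, Tiwary and de Wolf \cite{FMPTW} connected with set disjointness, in their lower bound for the correlation polytope. The exponential term in $K(N,n)$ has the same origin. Our concern is the dependence on $N$. It has the shape of the lower bound for cover-free families of D'yachkov and Rykov \cite{DR}, and our two-stage covering argument is inspired by F\"uredi's proof of that bound \cite{Furedi}. Those results do not apply directly, since our covering worlds must also satisfy the premises of the entailment. We obtain such worlds from (F3).

\section{Discussion}
\label{sec:discussion}

We return to the requirements of the introduction.

\begin{description}
\item[Keeping the calculus] Our derivations use only the rules of \cite{HPT}, read as in Definition~\ref{def:calculus}, and need no new arguments.

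\item[Scaling with the graph] The number of lines is polynomial for all constraints. The size is polynomial when atoms have boundedly many summands.

\item[Scaling with the value set] Up to factors polynomial in $L$, the number of lines is at most quadratic in $N$. No further $r$-local axioms, for fixed $r$, can lower this exponent.
\end{description}

These results do not make entailment tractable, since the case $N=1$ is already classical propositional logic. They show that, for bounded $k$, a derivation needs only polynomially many propositional consequences of polynomial length, namely the final inference and the side conditions of (S).

Some questions remain open. When $\log N$ is small compared with $n$, the factor that multiplies $N^2$ lies between $n$ and $n^2L$ up to logarithms, and we have not determined it. We have also not optimized the degree of the polynomial that bounds the size. Finally, rules that introduce new arguments depending on the current beliefs are not local, and our lower bounds do not cover them.

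\section{Proof Appendix}

\lemcircuit*

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Let $\rho=\lceil\log(2q)\rceil$. For $g:W\to\{0,\ldots,2^\rho-1\}$, let $g_b$ be the event on which the binary digit of $g$ of weight $2^b$ is $1$. Given a count $\mu$, put
\[
I(g)=\sum_{b=0}^{\rho-1}2^b\mu(g_b).
\]
Since $\mu(\emptyset)=0$, we have $I(a\one_D)=a\mu(D)$ for every event $D$ and integer $0\leq a<2^\rho$.

We first treat integer addition. Suppose that $g+g'<2^\rho$ everywhere, and let $J_b$ be the event that there is a carry into position $b$. Then $J_0=J_\rho=\emptyset$ and
\[
\one_{g_b}+\one_{g'_b}+\one_{J_b}=\one_{(g+g')_b}+2\cdot\one_{J_{b+1}}.
\]
All five events lie in the Boolean algebra generated by the first three, which has at most $256$ elements. Take all splits within this algebra. A count that respects them is additive on the algebra, so the identity also holds with $\mu$ in place of the indicators. Multiplying by $2^b$ and summing over $b$ cancels the carries. Thus $O(\rho)$ splits force $I(g+g')=I(g)+I(g')$.

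Now let $g$ and $g'$ take values in $\{0,\ldots,q-1\}$, and let $g''$ be their sum modulo $q$. Then $g+g'=g''+q\one_J$ for an event $J$. Applying the previous paragraph to both sides, we find $O(\rho)$ splits that force
\begin{equation}
\label{eq:mod}
I(g)+I(g')=I(g'')+q\mu(J)\equiv I(g'')\pmod q.
\end{equation}

Represent the constants of the circuit by $1,\ldots,q$, and replace each multiplication by $O(\log q)$ additions, using repeated doubling. Feed the functions $\one_{E_i}$ into the inputs, so that each gate carries a function from $W$ to $\{0,\ldots,q-1\}$. Take the splits for \eqref{eq:mod} at each of the $O(s\log q)$ gates. By induction, if a gate computes $\sum_ia_iz_i$ and carries $g$, then $I(g)\equiv\sum_ia_i\mu(E_i)$. If $g=\one_D$, then $I(g)=\mu(D)$, as required.

It remains to bound the width. If a gate carries $g$, each event $\{g=c\}$ is a symmetric function of a list in which $E_i$ is repeated $a_i<q$ times. By (F1), it has a term of length $l(mq)^{O(1)}$. Membership in any event used for \eqref{eq:mod} depends only on the values of $g$ and $g'$. Such an event is therefore a union of at most $q^2$ events $\{g=c\}\cap\{g'=c'\}$.
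\end{proof}

\lemtest*

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For each $x$, build $E$ from the disjoint events $E\cap C^i_{x,c}$ by adding one at a time. This takes at most $q^2$ splits in all, and it forces each row of $M_{E,i}$ to sum to $\mu(E)$.

For $1\leq h\leq N$ and $0\leq t\leq q-2$, consider the linear form
\[
\lambda_{h,t}(z)=-\sum_{x\in\Fq^*}x^{-t}\sum_{c\in\Fq^*}c^hz_{x,c}.
\]
The sum $\sum_{x\in\Fq^*}x^j$ is $-1$ if $q-1$ divides $j$, and $0$ otherwise. Hence $\lambda_{h,t}(z)$ is the coefficient of $X^t$ in the unique polynomial of degree at most $q-2$ that takes the value $\sum_{c\in\Fq}c^hz_{x,c}$ at each $x\in\Fq^*$.

Index $\Fq^*$ by the powers of a generator. The inner sums are then obtained by one Fourier transform for each $x$, and the outer sums by one for each $h$. By (F2), a circuit with $O(q^2\log^2q)$ gates computes all the forms. Add the $O(q^2\log^4q)$ splits that Lemma~\ref{lem:circuit} gives for this circuit and the events $E\cap C^i_{x,c}$.

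Substitute the indicators of these events for $z$ and evaluate at a world $w$. The inner sum becomes $\one_E(w)\,w^{(i)}(x)^h$. Since $h(n-1)\leq q-2$, the value of $\lambda_{h,t}$ is $\one_E(w)$ times the coefficient of $X^t$ in $(w^{(i)})^h$. For $t>h(n-1)$, this is the function $\one_\emptyset$. Lemma~\ref{lem:circuit} then gives $\lambda_{h,t}(M_{E,i})=0$, which proves the first claim. For $i=n$, $h=1$ and $t=j-1$, it is the function $\one_{E\cap A_j}$, which proves the second.

A cell is a symmetric function of a list of at most $nq\leq q^2$ arguments, with repetitions. By (F1), it has a term of length $q^{O(1)}$. The bound on the width follows from this and Lemma~\ref{lem:circuit}.
\end{proof}

\lemfactor*

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Give the monomial $X^aY^b$ the weight $a+b(n-1)$, and let the weight of a polynomial be the largest weight of its monomials. The polynomial
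\[
G_\nu(X,Y)=\prod_{u\in\nu}(Y-u(X))
\]
has weight at most $N(n-1)<q-1$, and $G_\nu(x,Y)=\prod_c(Y-c)^{\sk(\nu)(x,c)}$. Note that if $R$ has weight less than $q-1$ and $R(x,Y)=0$ for all $x\in\Fq^*$, then $R=0$. Indeed, each coefficient of $R$ in $\Fq[X]$ has $q-1$ roots and degree less than $q-1$.

\begin{enumerate}
\item If $\sk(\nu)=\sk(\nu')$, this observation gives $G_\nu=G_{\nu'}$. Unique factorization in $\Fq[X,Y]$ then gives $\nu=\nu'$.

\item Let $m$ be the total of $M$. Since $m\leq N<q$, we can define $\sigma_0=1$ and
\[
\sigma_h=\frac1h\sum_{j=1}^h(-1)^{j-1}\sigma_{h-j}\,s_j\in\Fq[X]\qquad(1\leq h\leq m).
\]
By induction, $\deg\sigma_h\leq h(n-1)$. Thus $H=\sum_{h=0}^m(-1)^h\sigma_hY^{m-h}$ is monic in $Y$ and has weight at most $m(n-1)$. The values $s_h(x)$ are the power sums of the multiset in which $c$ has multiplicity $M(x,c)$. By Newton's identities,
\begin{equation}
\label{eq:H}
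H(x,Y)=\prod_c(Y-c)^{M(x,c)}\qquad(x\in\Fq^*).
\end{equation}

Divide with respect to $Y$, so that $G_\nu=QH+R$ and $\deg_YR<m$. Each step of the division removes a monomial $X^aY^b$ by subtracting a scalar multiple of $X^aY^{b-m}H$, and this does not increase the weight. Hence $R$ has weight at most $N(n-1)$. Since $M\leq\sk(\nu)$, the polynomial $H(x,Y)$ divides $G_\nu(x,Y)$ for every $x\in\Fq^*$. So $R(x,Y)=0$ for all these $x$, and therefore $R=0$.

Thus $H$ is a monic divisor of $G_\nu$. By unique factorization, $H=G_{\nu'}$ for a sub-multiset $\nu'$ of $\nu$. Now \eqref{eq:H} gives $M=\sk(\nu')$. \qedhere
\end{enumerate}
\end{proof}

\propcertify*

\begin{proof}[Proof of Proposition~\ref{prop:certify}]
We may assume that connectives have at most two operands. Form a list of $O(L)$ Boolean algebras of events, each with at most $16$ elements. It contains the algebra generated by each $A_j$ and, for each compound subterm of a given term, the algebra generated by the events of its immediate subterms. Let $\mathcal S$ consist of:
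\begin{enumerate}
\item $\test(A_i,i-1)$, for $1\leq i\leq n$;
\item for $1\leq i\leq n$ and all $x,c$, the two splits
\[
\big(A_i\cap C^{i-1}_{x,c},\ C^{i-1}_{x,c}\setminus A_i\big)
\quad\text{and}\quad
\big(A_i\cap C^{i-1}_{x,c-x^{i-1}},\ C^{i-1}_{x,c}\setminus A_i\big),
\]
whose unions are $C^{i-1}_{x,c}$ and $C^i_{x,c}$ respectively;
\item $\test(E,n)$, for each event $E$ of a listed algebra;
\item the splits $(E\cap C^n_{x,c},\,F\cap C^n_{x,c})$, for all $x,c$ and all disjoint $E,F$ in the same listed algebra.
\end{enumerate}
By Lemma~\ref{lem:test} and the bound on the terms for cells in its proof, $\mathcal S$ has $O(Lq^2\log^4q)$ splits and width $Lq^{O(1)}$. As $q\leq2Nn+2$, these are the claimed bounds. Let $\mu$ be a count that respects $\mathcal S$.

\emph{Constructing the worlds.} We show by induction that $M_{W,i}=\sk(\nu_i)$ for a multiset $\nu_i$ of $N$ polynomials of the form $w^{(i)}$. For $i=0$, the cell $C^0_{x,c}$ is $W$ if $c=0$ and is empty otherwise. So we take $N$ copies of the zero polynomial.

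Suppose that $\nu_{i-1}$ has been found. The first split in item 2 gives $M_{A_i,i-1}\leq\sk(\nu_{i-1})$, and item 1 makes this array regular. By Lemma~\ref{lem:factor}, we can write $\nu_{i-1}=\nu'+\nu''$ with $M_{A_i,i-1}=\sk(\nu')$. The same split now gives $\mu(C^{i-1}_{x,c}\setminus A_i)=\sk(\nu'')(x,c)$. By the second split,
\[
M_{W,i}(x,c)=\sk(\nu')(x,c-x^{i-1})+\sk(\nu'')(x,c).
\]
We therefore obtain $\nu_i$ by adding $X^{i-1}$ to each member of $\nu'$ and keeping $\nu''$. Put $\nu=\nu_n$, which is a multiset of $N$ worlds.

\emph{Assigning worlds to events.} Let $E$ belong to a listed algebra. Item 4, applied to $E$ and its complement, gives $M_{E,n}\leq\sk(\nu)$. By item 3 and Lemma~\ref{lem:factor}, there is a unique sub-multiset $\nu_E$ of $\nu$ with $M_{E,n}=\sk(\nu_E)$. We have $|\nu_E|=\mu(E)$ and $\nu_W=\nu$.

If $E$ and $F$ are disjoint members of the same listed algebra, item 4 shows that $\nu_{E\cup F}$ and $\nu_E+\nu_F$ have the same sketch. They then have the same size, which is at most $N$. By Lemma~\ref{lem:factor},
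\begin{equation}
\label{eq:add}
\nu_{E\cup F}=\nu_E+\nu_F.
\end{equation}
Moreover, the polynomial $s_1$ of $M_{E,n}$ is $\sum_{w\in\nu_E}w^{(n)}$. The second part of Lemma~\ref{lem:test} gives $\nu_E(A_j)\equiv\mu(E\cap A_j)\pmod q$. Both numbers lie between $0$ and $N<q$, so
\begin{equation}
\label{eq:marg}
\nu_E(A_j)=\mu(E\cap A_j).
\end{equation}

\emph{Evaluating the terms.} We show that $\nu_{[\alpha]}=\nu|_{[\alpha]}$ for every subterm $\alpha$. This is clear for $\top$ and $\bot$. For an argument $\xa_j$, equation \eqref{eq:marg} with $E=A_j$ shows that all of $\nu_{A_j}$ lies in $A_j$. With $E=W$ it shows that $\nu(A_j)=\mu(A_j)=|\nu_{A_j}|$. Hence $\nu_{A_j}=\nu|_{A_j}$.

Now consider a compound subterm, and suppose that $\nu_E=\nu|_E$ for the generators $E$ of its algebra. By \eqref{eq:add}, the same holds for their complements. Let $D$ be a minimal nonempty member of the algebra. It is an intersection of generators and complements of generators, and by \eqref{eq:add} the multiset $\nu_D$ lies in each of them. So $\nu_D$ lies in $D$. These events $D$ partition $W$ and the $\nu_D$ sum to $\nu$, which forces $\nu_D=\nu|_D$. By \eqref{eq:add}, the claim holds for the whole algebra, including the event of the compound subterm.

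Taking sizes, we obtain $\mu([\alpha])=\nu([\alpha])$ for every given term.
\end{proof}

\lemaxioms*

\begin{proof}[Proof of Lemma~\ref{lem:axioms}]
Call an event relevant if it is $\emptyset$, $W$, the event of a term in $\Gamma$, or one of $E$, $F$, $E\cup F$ for some $(E,F)\in\mathcal S$. Choose a shortest term $\tau_E$ for each relevant event $E$. Let $T$ contain these terms, $\top$, $\bot$, the terms in $\Gamma$, and the terms $\tau_E\lor\tau_F$ and $\tau_E\land\tau_F$ for $(E,F)\in\mathcal S$. We list the members of $\Lambda$, together with their effect on an arbitrary propositional model of $\Lambda$.

\begin{enumerate}
\item For $\alpha\in T$, take $p(\alpha)\geq0$ and its instance of (E). Then at least one atom $p(\alpha)=y$ with $y\in\Pi_N$ is true. Take also (E) and (E$'$) for $p(\alpha)-p(\alpha)\geq0$. The first makes this atom true. The second then excludes $p(\alpha)=y\land p(\alpha)=y'$ for all $y<y'$. Hence there is exactly one value $v(\alpha)$ for which $p(\alpha)=v(\alpha)$ is true.

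\item For $\alpha\in T$ and $\beta=\tau_{[\alpha]}$, take the instance
\[
p(\alpha)-p(\alpha)\geq0\ \to\ p(\beta)-p(\alpha)\geq0
\]
of (S), and (E) for its conclusion. Do the same with $\alpha$ and $\beta$ exchanged. These force $v(\alpha)=v(\tau_{[\alpha]})$.

\item Take $p(\top)=1$ and $p(\bot)=0$. These force $v(\tau_W)=1$ and $v(\tau_\emptyset)=0$.

\item For $(E,F)\in\mathcal S$, take (PR) for $\tau_E$ and $\tau_F$, and its instance of (E). With items 2 and 3, these force $v(\tau_{E\cup F})=v(\tau_E)+v(\tau_F)$.

\item Take (E) for each atom of $\Gamma$. Then such an atom is true iff the values $v(\alpha)$ satisfy its comparison.
\end{enumerate}

Put $\mu(E)=Nv(\tau_E)$ for relevant events, and $\mu(E)=0$ for the others. This is a count that respects $\mathcal S$. Since $\mathcal S$ certifies the terms in $\Gamma$, some $P\in\dist_N$ agrees with $v$ on them. By item 5, $P$ induces the given truth values on $\Gamma$. Conversely, every $P\in\dist_N$ satisfies all axioms.

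Items 1 to 4 contain $O(|\mathcal S|+L)$ axioms. Their atoms have at most four summands, with terms of length $O(l+L)$. Each of these axioms therefore has length $O((l+L)(N+1)^4)$. Item 5 contains at most $L$ axioms, of total length $O(L(N+1)^k)$.
\end{proof}

\propmain*

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If there is a derivation, then $\Phi\models_N\psi$ by soundness. Conversely, suppose that $\Phi\models_N\psi$. We may discard the arguments that do not occur, keeping one if none occurs, since a distribution can be extended by making the other arguments false. Let $\Gamma$ be the set of atoms of $\Phi\cup\{\psi\}$. Apply Proposition~\ref{prop:certify} to its terms, and let $\Lambda$ be the resulting set of axioms from Lemma~\ref{lem:axioms}.

Every propositional model of $\Phi\cup\Lambda$ agrees on $\Gamma$ with some $P\in\dist_N$. This $P$ satisfies $\Phi$, and hence $\psi$. Therefore $\Phi\cup\Lambda\vdash\psi$. Listing $\Phi$, then $\Lambda$, and then $\psi$ gives a derivation within the stated bounds.
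\end{proof}

\lemfool*

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
We construct a signed multiset of worlds with one negative member, which none of the formulae can detect.

For each formula of $\Lambda$, the terms that witness its locality partition $W$ into at most $2^r$ events, according to their truth values. Let $\mathcal F$ be the family of all these events, and put $S=|\mathcal F|\leq K(N,n)$. Let
\[
m=\lfloor N/12\rfloor\geq N/24,\qquad\eta=2^{-\delta n},\qquad t=\max\{1,\lceil2^{13}S/N^2\rceil\}.
\]
We claim that
\begin{equation}
\label{eq:params}
S\leq tm^2/8\qquad\text{and}\qquad S\eta\leq S^t\eta\leq1/4.
\end{equation}
The first inequality holds because $8\cdot24^2\leq2^{13}$. If $t=1$, the last follows from $S\leq\gamma2^{\gamma n}$. If $t\geq2$, then $t\leq2^{14}S/N^2\leq2^{14}\gamma n/\log(Nn)$ and $S\leq(Nn)^2$. Hence $S^t\leq2^{2^{15}\gamma n}=2^{\delta n/2}$, and the claim follows from $\delta n\geq4$.

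\emph{Covering one world.} Write $n=4\ell-1$, so that $\ell\geq2$. Identify a subset $b$ of $\{1,\ldots,n\}$ with the world $\{\xa_i\mid i\in b\}$, which has no auxiliary arguments. Choose an $\ell$-element set $a$ uniformly at random. Given $a$, choose $\ell$-element sets $w,b_1,\ldots,b_m$ independently and uniformly, subject to $w\cap a=\emptyset$ and $|b_j\cap a|=1$. By symmetry, $(a,w)$ has distribution $\Pr_0$ and $(a,b_j)$ has distribution $\Pr_1$.

For an event $F$, let $\pi_F(a)=\Pr(b_1\in F\mid a)$. For $\theta\in[0,1]$, the product $\{a\mid\pi_F(a)\leq\theta\}\times F$ has probability at most $\theta$ under $\Pr_1$. By (F3),
\begin{equation}
\label{eq:corrupt}
\Pr\big(w\in F\text{ and }\pi_F(a)\leq\theta\big)\leq2\theta+\eta.
\end{equation}
Call $F$ \emph{exposed} if it contains $w$ and none of $b_1,\ldots,b_m$. Using $(1-\pi)^m=\int_\pi^1m(1-\theta)^{m-1}\,d\theta$ and \eqref{eq:corrupt}, we obtain
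\[
\Pr(F\text{ is exposed})
=\mathbb E\big[\one_F(w)(1-\pi_F(a))^m\big]
\leq\int_0^1m(1-\theta)^{m-1}(2\theta+\eta)\,d\theta
=\frac2{m+1}+\eta.
\]
By \eqref{eq:params}, the expected number of exposed members of $\mathcal F$ is at most $tm/4+1/4\leq tm/2$. By Markov's inequality, the probability that more than $tm$ are exposed is at most $1/2$.

Next, there are at most $S^t$ events $F$ that are intersections of $t$ members of $\mathcal F$, with repetitions allowed. Apply \eqref{eq:corrupt} to each of them with $\theta=0$. The probability that one of them contains $w$ and has $\pi_F(a)=0$ is at most $S^t\eta\leq1/4$.

Fix an outcome in which neither of these two cases occurs. Divide the exposed members of $\mathcal F$ into at most $m$ nonempty groups, each of size at most $t$. The intersection of a group contains $w$, and so it also contains a set that meets $a$ in exactly one element. Add one such set for each group to $b_1,\ldots,b_m$. This gives a multiset $B$ of size $\beta\leq2m\leq N/6$. Each member of $B$ meets $a$ in exactly one element, and each $F\in\mathcal F$ that contains $w$ contains a member of $B$.

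\emph{Defining the valuation.} Choose distinct $i_1,i_2\in a$. Form a multiset $B'$ of $N+1-\beta$ further worlds, divided as evenly as possible into two parts. Of the arguments $\xa_1,\ldots,\xa_n$, the worlds of the first part contain only $\xa_{i_1}$, and those of the second only $\xa_{i_2}$. If an auxiliary argument has the prescribed value $y$, put it into exactly $Ny$ members of $B'$. This is possible because $|B'|>2N/3$. Define
\[
\kappa(E)=B(E)+B'(E)-\one_E(w),
\qquad
v(\alpha)=\frac1N\min\big\{N,\max\{0,\kappa([\alpha])\}\big\}.
\]
The function $\kappa$ is additive and integer-valued, $\kappa(W)=N$, and $\kappa(F)\geq0$ for all $F\in\mathcal F$.

Consider a formula of $\Lambda$ and its partition. For each part $F$, put probability $\kappa(F)/N$ on one world of $F$. The result belongs to $\dist_N$. It agrees with $\kappa/N$ on the witnessing terms, and hence also with $v$. By locality, $v$ satisfies the formula.

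The auxiliary arguments have their prescribed values. Each of the $N+1$ members of $B+B'$ contains exactly one $\xa_i$ with $i\in a$, and $w$ contains none. Hence $\kappa([\xa_i\land\xa_j])=0$ for distinct $i,j\in a$. Likewise, the nonnegative numbers $y_i=\kappa([\xa_i])/N$, for $i\in a$, sum to $1+1/N$. They do not depend on the prescribed values, and
\[
Ny_i\leq\beta+\frac{N+2-\beta}2\leq\frac{7N}{12}+1\leq\frac{2N}3.
\]
In particular, $v(\xa_i)=y_i$.
\end{proof}

\proplower*

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P$ satisfy the antecedent of $\psi_n$, and put $a=\{i\mid P([\xb_i])>0\}$. The events $[\xa_i]$ with $i\in a$ have pairwise intersections of probability zero. Therefore
\[
\sum_iP([\xb_i])\leq\sum_{i\in a}P([\xa_i])\leq1,
\]
and $\psi_n$ is valid.

Suppose that $|\Lambda|\leq2^{-r}K(N,n)$, and take $a$ and the $y_i$ from Lemma~\ref{lem:fool}. Give $\xb_i$ the value $y_i$ for $i\in a$, and give all other auxiliary arguments the value $0$. The resulting valuation satisfies $\Lambda$ and the antecedent of $\psi_n$, but not its consequent. It induces a truth assignment to the atoms which shows that $\Lambda\nvdash\psi_n$. The statement about derivations is the case $r=4$, by Example~\ref{ex:local}.
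\end{proof}

\proplinear*

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take the least $n\geq n_0$ with $n\equiv3\pmod4$ and $2^{\gamma n}\geq N^2$. Then $n=O(\log N)$, and the total length is $O(n^2+ne)=O(\log^2N)$. Since $\log(Nn)\leq2n$, we have $K(N,n)\geq\gamma N^2/2$.

Suppose that $P\in\dist_N$ satisfies $\Theta_{N,n}$. Each $\xz_{i,0}$ has probability $0$ or $1/N$, so each $\xz_{i,e}$ has probability $0$ or $d$. Let $a$ be the set of indices for which it is $d$. For $i\notin a$, we have $P([\xb_i])=0$. For $i\in a$, we have $P([\xu_i])=0$, and so $P([\xa_i\land\xa_j])=0$ for distinct $i,j\in a$. As in the previous proof, $\sum_iP([\xb_i])\leq1$, which contradicts the last atom.

Now suppose that $|\Lambda|\leq2^{-r-1}\gamma N^2$, and take $a$ and the $y_i$ from Lemma~\ref{lem:fool}. Prescribe
\[
\big(v(\xb_i),\,v(\xz_{i,s}),\,v(\xu_i)\big)=
\begin{cases}
(y_i,\ 2^s/N,\ 0)&\text{if }i\in a,\\
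(0,\ 0,\ d)&\text{if }i\notin a,
\end{cases}
\]
for $0\leq s\leq e$, and give any other auxiliary argument the value $0$. All these values lie in $\Pi_N\cap[0,2/3]$. The resulting valuation satisfies $\Lambda$. As $4d>1$ and $v$ takes values in $[0,1]$, it also satisfies every atom of $\Theta_{N,n}$. Hence $\Theta_{N,n}\cup\Lambda\nvdash\bot$.
\end{proof}

\corexponent*

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
If $N^2\leq2^n$, then $\log(2Nn)=O(n)$, and Proposition~\ref{prop:main} gives $O(N^2n^6L)$ lines. Otherwise, discard the unused arguments, and build $W$ and the event of each term in the entailment by adding one world at a time. These $O(2^nL)$ splits certify the terms, since we can give each world $w$ the multiplicity $\mu(\{w\})$. Lemma~\ref{lem:axioms} then yields a derivation with $O(2^nL)$ lines, as in the proof of Proposition~\ref{prop:main}.

For the second claim, Proposition~\ref{prop:linear} with $r=4$ gives sets of atoms with $L=O(\log^2N)$ whose refutations need more than $\gamma N^2/32$ lines. For large $N$, this exceeds $N^{2-\varepsilon}g(L)$.
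\end{proof}

\end{document}
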